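# Separating Patient Preference from Clinician Error with a Single Continuous Treatment Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dose must balance efficacy against toxicity, the weight that patients place on each outcome can be learned from clinicians' imperfect decisions. Existing methods take this weight to be a parametric function of recorded covariates, so all remaining variation in dose is attributed to clinician error. If some of that variation reflects unrecorded preferences, the resulting treatment regime can be worse than usual care.

We study the softmax dose model of Wang and Wang (2024) when every patient has an unobserved weight whose distribution depends arbitrarily on the covariates. We show that error and preference can still be separated at rate $n^{-1/2+o(1)}$, using one dose per patient and no questionnaire or instrument. It suffices that one dose dominates another after the dose–response curves are continued to the complex plane, which we verify for standard models. We then estimate the optimal regime that revises the clinician's proposed dose. That regime is at least as good as usual care and as every covariate-based regime. Without covariates, for analytic strongly concave trade-offs satisfying our condition, the minimax rate for the clinician's precision is $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$, and the minimax regret is the square of this rate. When the trade-off frontier is a polynomial, both rates are at best logarithmic.

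## 1 Introduction

An individualized treatment regime (ITR) for two competing outcomes requires a weight that combines them. Patients with identical medical records can hold very different weights. A clinician may learn these in conversation and act on them without recording them. Two similar patients may therefore receive different doses either because a decision was imperfect or because they wanted different things. A good regime should remove the first kind of variation and preserve the second.

Luckett et al. (2021) proposed learning the weight from imperfect binary decisions. Wang and Wang (2024) treated continuous doses through a softmax assignment model. In both papers the weight is a deterministic function of covariates, which rules out the second kind of variation.

Methods that allow latent preferences usually draw on additional information. Examples are questionnaires (Butler et al., 2018; Zhong and Wang, 2026), response times (Echenique et al., 2026), and covariates independent of preferences (Fox et al., 2012). Functional differencing eliminates arbitrary heterogeneity, but typically needs several decisions per person (Bonhomme, 2012; Dhaene and Weidner, 2023).

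With only one decision, the outlook from mixture theory is poor. Ishwaran (1999) showed that root-$n$ estimation fails in a broad class of semiparametric mixtures of exponential families. For an unknown noise variance in a Gaussian mixture, the rate is logarithmic (Matias, 2002), even when the means are bounded (Kotekal, 2024). Polynomial rates are known for Weibull mixtures, where the structural parameter is visible near a boundary of the sample space (Honoré, 1990; Ishwaran, 1996).

Our starting point is Pareto dominance. If one dose improves both outcomes over another by the same amount, the odds of choosing between them do not depend on the patient's weight. These odds reveal the clinician's precision, as in conditional likelihood. Wang and Wang point out that every dose is often Pareto optimal, and then no such pair exists. We observe that a pair usually does exist among *complex* doses. Analytic continuation ordinarily costs a power of the sample size. We prove that here it costs only a factor $n^{o(1)}$, and that a factor of this form is unavoidable. To our knowledge, this is the first nearly parametric guarantee for learning outcome weights from single decisions under unrestricted preference heterogeneity.

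Section 2 gives the model, the algorithm and the identification result. Section 3 gives upper and lower bounds. Sections 4 and 5 check the main condition for common dose–response models and for radiation therapy. Section 6 discusses limitations, and the Appendix contains all proofs.

## 2 Method

We observe independent copies of $(X,A,Y,Z)$, with covariates $X\in\mathbb R^p$, dose $A\in[0,1]$, and outcomes $Y,Z$ coded so that larger is better. Each patient also has an **unobserved** weight $W\in[0,1]$. Let $G_x$ be the law of $W$ given $X=x$. We impose no restriction on $G_x$ or on its dependence on $x$.

**Assumption 1 (Consistency and mean ignorability).** The counterfactual outcomes satisfy $Y=Y^*(A)$, $Z=Z^*(A)$, and
$$\mathbb E\{Y^*(a)\mid X,W,A\}=Q_Y(X,a),\qquad \mathbb E\{Z^*(a)\mid X,W,A\}=Q_Z(X,a).$$
The functions $Q_Y,Q_Z$ are continuous in $a$ and bounded in absolute value by a known $M$.

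Write $R=Q_Y-Q_Z$. The composite outcome for weight $w$ is $Q_w=Q_Z+wR$.

**Assumption 2 (Assignment).** For an unknown $\beta_0\in\mathcal B=[\beta_-,\beta_+]$, where $0<\beta_-<\beta_+$, the density of $A$ given $X=x$, $W=w$ is $p_{\beta_0,w}(\cdot\mid x)$. Here
$$p_{\beta,w}(a\mid x)=\frac{\exp\{\beta Q_w(x,a)\}}{\Lambda_{\beta,w}(x)},\qquad \Lambda_{\beta,w}(x)=\int_0^1\exp\{\beta Q_w(x,t)\}\,dt .$$

The model of Wang and Wang is the case in which $G_x$ is a point mass at $\mathrm{expit}(x^T\theta)$. Suppressing $x$, the observed dose density has the form
$$f_{\beta,G}(a)=\int p_{\beta,w}(a)\,dG(w)=e^{\beta Q_Z(a)}L\{R(a)\},\qquad L(s)=\int \frac{e^{\beta ws}}{\Lambda_{\beta,w}}\,dG(w). \tag{1}$$
When $R$ is strictly increasing, we call $\psi=Q_Z\circ R^{-1}$ the *frontier*.

Following Stensrud et al. (2024), we let a regime use the clinician's proposal. A regime $d$ gives dose $d(x,a)$ to a patient with covariates $x$ and proposed dose $a$. Its value is $V(d)=\mathbb E\,Q_W\{X,d(X,A)\}$, so each patient is scored by his or her own weight. The value is maximized by
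$$d^{opt}(x,a)\in\arg\max_t Q_{\omega(x,a)}(x,t),\qquad \omega(x,a)=\mathbb E(W\mid X=x,A=a).$$
The competitors include usual care, $d(x,a)=a$, and every covariate-based ITR. Wherever the curves are differentiable and $\partial_aR\ne0$, differentiating (1) gives a version of Tweedie's formula (Robbins, 1956):
$$\omega=\frac{\beta_0^{-1}\,\partial_a\log f_{\beta_0,G_x}-\partial_aQ_Z}{\partial_aR}. \tag{2}$$
The main difficulty is therefore to learn $\beta_0$.

**Definition.** Fix $x$. For $j=1,2$, let $I_j\subset[0,1]$ be a compact interval of positive length, and let $D_j\subset\mathbb C$ be a connected open set containing it. Suppose the curves on $I_j$ extend holomorphically to $Q_{Y,j},Q_{Z,j}$ on $D_j$, with $R_j=Q_{Y,j}-Q_{Z,j}$ nonconstant. Points $z_j\in D_j$ form a *complex dominated pair* if
$$R_1(z_1)=R_2(z_2),\qquad \operatorname{Re}Q_{Z,1}(z_1)\ne\operatorname{Re}Q_{Z,2}(z_2).$$

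The two extensions may coincide. For example, if $Q_Y=a$ and $Q_Z=-a-a^2$, every dose in $[0,1]$ is Pareto optimal, but $0$ and $-2$ form a pair.

**Assumption 3 (Complex dominance).** A complex dominated pair exists for every $x$ in some set of positive probability.

We split a sample of size $3n$, $n\ge16$, into three equal parts. The first is used to fit the outcome models, and all upper bounds are conditional on it.

**Assumption 4 (Outcome estimator).** The fits $\hat Q_Y,\hat Q_Z$ are continuous in $a$, bounded by $M$, and uniformly within $r_n$ of $Q_Y,Q_Z$.

The next assumption is not needed for estimating $\beta_0$.

**Assumption 5 (Monotone contrast).** The true and fitted curves are continuously differentiable in $a$. The true derivatives are uniformly bounded, and $\partial_aR\ge c_0>0$. The fitted derivatives are uniformly within $r_n\le c_0/4$ of the true ones.

*Remark.* Regular parametric regressions on a compact covariate space give $r_n=O_p(n^{-1/2})$. We do not need the $o_p(n^{-1/2})$ accuracy assumed by Wang and Wang.

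Hats denote quantities computed from the fitted curves. Let $K=e^{2\beta_+M}$, so all true and fitted dose densities lie in $[1/K,K]$. Let $\mathcal B_n$ be a grid of $O(n)$ points within $1/n$ of every point of $\mathcal B$. Let $\mathcal H$ be a linear space of functions of $x$, of dimension $\nu$.

**Algorithm 1 (Regime estimation with latent weights).**

1. Fit $\hat Q_Y,\hat Q_Z$ on the first part.

2. For $b,b'\in\mathcal B_n$, let $v_{b,b'}(x,\cdot)$ be the element of least $L^2[0,1]$ norm in the compact convex set
$$\{\hat f_{b',G'}(\cdot\mid x)-\hat f_{b,G}(\cdot\mid x):\ G,G'\text{ laws on }[0,1]\}.$$
Put $e=v_{b,b'}/\|v_{b,b'}\|_2$, with $0/0=0$, and
$$T_{b,b'}(x,a)=e(x,a)-\max_w\int_0^1e(x,t)\,\hat p_{b,w}(t\mid x)\,dt .$$
Let $\bar T_{b,b'}$ be the average over the second part of $T_{b,b'}(X_i,A_i)$, each term truncated to $[-\sqrt n,\sqrt n]$. Set $\hat\beta\in\arg\min_b\max_{b'}\bar T_{b,b'}$.

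3. Let $m=\lceil\log n\rceil$, and let $\phi_0,\dots,\phi_m$ be the Legendre polynomials orthonormal on the range of $\hat R(x,\cdot)$. For $k=0,1$, define
$$S_k(x,a;t)=\hat\beta^{-k}e^{\hat\beta\{\hat Q_Z(x,t)-\hat Q_Z(x,a)\}}\,\partial_a\hat R(x,a)\sum_{j=0}^m\phi_j^{(k)}\{\hat R(x,t)\}\,\phi_j\{\hat R(x,a)\}.$$

4. On the third part, for each $t$, regress $S_k(X_i,A_i;t)$ on $X_i$ by least squares in $\mathcal H$. Truncate the fit to $[-K,K]$ and call it $\hat\mu_k(x,t)$. Let $\hat\omega$ be $\hat\mu_1/\max(\hat\mu_0,1/K)$, truncated to $[0,1]$.

5. Return $\hat d(x,a)\in\arg\max_t\hat Q_{\hat\omega(x,a)}(x,t)$.

Step 2 builds an estimator from tests between convex sets, in the manner of Birgé (1983) and Goldenshluger et al. (2015). Convexity is why it needs no smoothing over $x$. The algorithm never has to locate a complex dominated pair.

To measure how well the dose distribution determines $\beta$, define
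$$\Omega_x(\varepsilon)=\sup\big\{|\beta-\beta'|:\ \beta,\beta'\in\mathcal B,\ \|f_{\beta,G}(\cdot\mid x)-f_{\beta',G'}(\cdot\mid x)\|_2\le\varepsilon\text{ for some }G,G'\big\}.$$
Let $\ell(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for $\varepsilon\le e^{-e}$, and $\ell(\varepsilon)=e$ otherwise. This function is nonincreasing.

**Theorem 1 (Identifiability and stability).** *Fix $x$.*

*(a) If a complex dominated pair exists, there is a constant $C$ such that*
$$\Omega_x(\varepsilon)\le C\varepsilon\exp\{C\ell(\varepsilon)\}\qquad\text{for all }\varepsilon>0.$$

*(b) Suppose instead that $R(x,\cdot)$ has a continuous positive derivative. Unless $\psi'$ exists and extends to a meromorphic function on all of $\mathbb C$, for every $\delta>0$ we have $\Omega_x(\varepsilon)\le\varepsilon^{1-\delta}$ along a sequence $\varepsilon\to0$.*

*Whenever either bound holds, the dose density at $x$ determines both $\beta_0$ and $G_x$.*

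*Remark.* Part (b) assumes no analyticity. It shows that only frontiers with a globally meromorphic slope can cause nonidentification, or the loss of a fixed power at all small scales.

## 3 Theorem

Put $\ell_n=\log n/\log\log n$ and $\varepsilon_n=r_n+n^{-1/2}$, and note that $e^{C\ell_n}=n^{o(1)}$. Positive constants $c,C$ may change from line to line. They may depend on the true curves, the law of $X$ and the constants in the assumptions. They never depend on $n$, $\beta_0$ or $\{G_x\}$.

**Theorem 2 (Rate for the assignment parameter).** *Under Assumptions 1–4, with probability at least $1-1/n$,*
$$|\hat\beta-\beta_0|\le\varepsilon_ne^{C\ell_n}.$$

*Remark.* The dimension of $X$ affects the rate only through $r_n$. If the true conditional dose density is merely within uniform distance $\zeta\le1$ of the model, the same proof applies with $r_n+\zeta$ in place of $r_n$.

The next result supplies a nearly unbiased substitute for each patient's weight. On the third part of the sample, with empirical mean $\mathbb E_n$, define
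$$\tilde W=\int_0^1S_1(X,A;t)\,dt,\qquad \hat V(d)=\mathbb E_n\Big[\hat Q_Z\{X,d(X,A)\}+\int_0^1\hat R\{X,d(X,t)\}S_1(X,A;t)\,dt\Big].$$

**Theorem 3 (Surrogate weights and value estimation).** *Let Assumptions 1–5 hold. Conditionally on the first two parts, on the event of Theorem 2,*
$$|\tilde W|\le C(\log n)^4,\qquad |\mathbb E(\tilde W\mid X,W)-W|\le\varepsilon_ne^{C\ell_n}.$$
*For any fixed finite class $\mathcal D$ of regimes, with probability at least $1-2/n$,*
$$\max_{d\in\mathcal D}|\hat V(d)-V(d)|\le e^{C\ell_n}\big\{\varepsilon_n+\sqrt{\log|\mathcal D|/n}\big\}.$$

Thus, with parametric outcome models, subgroup mean weights and the gain or harm of any given ITR relative to usual care are estimable at rate $n^{-1/2+o(1)}$. No model for preferences is needed.

To state the regret bound, let $\mu_k(x,t)=\int w^kp_{\beta_0,w}(t\mid x)\,dG_x(w)$, so that $\omega=\mu_1/\mu_0$. Put
$$\alpha(\mathcal H)=\sum_{k=0}^1\int_0^1\inf_{h\in\mathcal H}\mathbb E\{h(X)-\mu_k(X,t)\}^2dt,\qquad \Delta_n=\alpha(\mathcal H)+\frac{\nu(\log n)^9}{n}+\varepsilon_n^2e^{C\ell_n}.$$

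**Theorem 4 (Regret with latent patient-specific utility).** *Under Assumptions 1–5, for a new patient $(X,A)$,*
$$\mathbb E\{\hat\omega(X,A)-\omega(X,A)\}^2\le C\Delta_n,\qquad V(d^{opt})-\mathbb EV(\hat d)\le C\Delta_n^{1/2}.$$
*If the frontiers satisfy $\psi''\le-c$ uniformly in $x$, then $V(d^{opt})-\mathbb EV(\hat d)\le C\Delta_n$.*

*Remark.* Suppose $r_n=O(n^{-1/2})$. With finitely many covariate strata, $\Delta_n=n^{-1+o(1)}$. If the $\mu_k(\cdot,t)$ are uniformly $\gamma$-Hölder on $[0,1]^p$, piecewise polynomials give $\Delta_n=n^{-2\gamma/(2\gamma+p)}$ up to logarithms. This is the usual rate for regressing an observed variable on $X$.

The lower bounds hold even when the outcome curves are known.

**Theorem 5 (Lower bounds).** *Suppose there are no covariates, and the curves are known and continuously differentiable with $Q_Y'>0>Q_Z'$. Suppose $\psi$ is real analytic with $\psi''<0$ on $R([0,1])$. For all large $n$,*
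$$\inf_{\hat\beta}\sup_{\beta_0,G}\Pr(|\hat\beta-\beta_0|\ge\eta_n)\ge\tfrac14,\qquad \inf_{\hat d}\sup_{\beta_0,G}\{V(d^{opt})-\mathbb EV(\hat d)\}\ge c\eta_n^2,$$
*where the infima are over all estimators and $\eta_n=n^{-1/2}e^{c\ell_n}$. If $\psi$ is a polynomial of degree $q\ge2$, both bounds hold with $\eta_n=c(\log n)^{-2q-2}$.*

In the setting of Theorem 5, whenever a complex dominated pair exists, Theorems 2, 4 and 5 give the minimax rates
$$n^{-1/2}\exp\Big\{\Theta\Big(\frac{\log n}{\log\log n}\Big)\Big\}\ \text{ for }\beta_0,\qquad n^{-1}\exp\Big\{\Theta\Big(\frac{\log n}{\log\log n}\Big)\Big\}\ \text{ for the regret}.$$
The cost of not observing preferences exceeds every power of $\log n$ and is smaller than every positive power of $n$.

## 4 Examples

**Proposition 6.** *Fix $x$, and suppose $R$ is nonconstant on every interval. A complex dominated pair exists in each of the following cases.*

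*(a) The curves extend holomorphically to a connected open set containing $[0,1]$, and $Q_Y'(z_0)=Q_Z'(z_0)\ne0$ at some point of that set.*

*(b) The curves are polynomials or piecewise polynomials, and $Q_Z$ is not a polynomial function of $R$.*

*(c) $Q_Y$ and $1-Q_Z$ are distinct logistic curves $\mathrm{expit}(\alpha_j+\gamma_ja)$ with $\gamma_j>0$, or are Emax curves $e_ja/(a+k_j)$ with positive parameters and $k_1\ne k_2$.*

*(d) $Q_Y$ is a nonconstant entire function, and $Q_Z=\mathrm{expit}\circ P$ for a nonconstant polynomial $P$.*

For polynomial and spline outcome models, part (b) says that polynomial frontiers are the only exception.

The simulation design of Wang and Wang is such an exception, because its two quadratics have equal curvature. At $x=0$ it has $Q_Y=2a-2a^2$ and $Q_Z=-2a-2a^2$. On any dose interval strictly between the two single-outcome optima, the logarithmic lower bound of Theorem 5 applies.

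The same design shows the danger of ignoring latent weights. If doses range over the real line, then $A\mid W\sim N\{W-\tfrac12,\,1/(4\beta_0)\}$. Relative to giving every patient the ideal dose, usual care loses $1/(2\beta_0)$. The best covariate-based ITR loses $2\operatorname{Var}(W)$. Every covariate-based ITR is therefore worse than usual care in this stratum once $\operatorname{Var}(W)>1/(4\beta_0)$.

## 5 Application to Radiation Dose Finding

Wang and Wang model liver toxicity by logistic regression on mean liver dose (MLD). They model local progression by Weibull regression on biological effective dose (BED). Given the patient's characteristics and number of fractions, MLD and BED are quadratics in the dose per fraction.

Take the linear predictors to be linear in these quantities, and lesions to progress independently. The probabilities of local control and of no toxicity are then
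$$Q_Y(a)=\exp\Big\{-\sum_l e^{\alpha_l-\gamma_1\mathrm{BED}_l(a)}\Big\},\qquad Q_Z(a)=\mathrm{expit}\{\alpha_0-\gamma_2\mathrm{MLD}(a)\},$$
where $l\ge1$ indexes lesions and $\gamma_1,\gamma_2>0$.

Every real dose in the treatment range is Pareto optimal. Nevertheless $Q_Y$ is entire, so Proposition 6(d) verifies Assumption 3. The conditions on the true curves in Assumption 5 hold on compact covariate and dose ranges. In this model, the clinicians' precision, the mean weight on toxicity and the benefit of a proposed dosing rule are all estimable at rate $n^{-1/2+o(1)}$, however preferences vary. This is a statement about the model; we report no data analysis or simulations.

## 6 Discussion

Learning outcome weights from continuous decisions does not require preferences to be determined by covariates. For standard dose–response models, one dose per patient separates clinician error from arbitrary preference heterogeneity, with no loss in the polynomial rate.

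The result relies on the softmax form, on a precision $\beta_0$ shared within the population analyzed, and on mean outcomes that do not depend on $W$ given covariates and dose. Deploying $\hat d$ also presumes that clinicians keep proposing doses as before. The constants may be large when $\beta_+$ is large or the dominated pair lies far from the dose range, so the rates do not establish accuracy in small studies.

We have not determined the best constant multiplying $\ell_n$, or sharp rates for all frontiers with meromorphic slope. Latent variation in $\beta_0$, and three or more outcomes with a scalar dose, are not covered.

## 7 Appendix

We use three classical facts; see Trefethen (2013) for background. Let $J$ be a compact interval of positive length, with orthonormal Legendre polynomials $\phi_j$. Let $P$ have degree at most $m$, where $m\ge1$.

**(F1)** On $J$ we have $|\phi_j|\le C(j+1)^{1/2}$ and Markov's inequality $\|P'\|_\infty\le2m^2\|P\|_\infty/|J|$. Hence $\|P\|_{C^1(J)}\le Cm^3\|P\|_{L^2(J)}$. The coefficients of $P$, and its maximum on a fixed disc, are at most $C^m\|P\|_{L^2(J)}$.

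**(F2)** For a fixed complex neighborhood of $J$ there is $\varrho>1$ with the following property. If $g$ is holomorphic there and $|g|\le1$, its degree-$m$ Chebyshev truncation $P$ satisfies $\|g-P\|_{C^1(J)}\le C\varrho^{-m}$.

**(F3)** If $F$ is entire with $|F(s)|\le Ce^{C|s|}$, its degree-$m$ Taylor remainder and the derivative of that remainder are at most $(C/m)^m$ on a fixed disc. This follows from Cauchy's estimates on the circle of radius $m$.

Every function $L$ in (1) is entire and satisfies
$$|L(s)|+|L'(s)|\le Ce^{\beta_+|s|}\quad(s\in\mathbb C),\qquad L(s)\ge ce^{-\beta_+|s|}\quad(s\in\mathbb R). \tag{3}$$

The next two lemmas are forms of known extrapolation principles. For the first, compare Batenkov et al. (2019).

**Lemma 7.** *If $F$ is entire, $|F(s)|\le Ce^{C|s|}$ and $\|F\|_{L^2(J)}\le\varepsilon$, then $|F|\le C\varepsilon e^{C\ell(\varepsilon)}$ on any fixed disc.*

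*Proof.* Only small $\varepsilon$ needs consideration, and we may assume the disc contains $J$. Take $m=\lceil2\ell(\varepsilon)\rceil$, so that $(C/m)^m\le\varepsilon$. By (F3), the Taylor polynomial $P$ is within $\varepsilon$ of $F$ on the disc. Then $\|P\|_{L^2(J)}\le C\varepsilon$, and (F1) bounds $P$ on the disc by $C^m\varepsilon$. ∎

**Lemma 8.** *Let $D\subset\mathbb C$ be bounded, connected and open, and contain a compact real interval $I$ of positive length. Let $E\subset D$ be compact. For every sufficiently small $\kappa>0$ there is $C$ such that every holomorphic $F$ with $|F|\le B$ on $D$ satisfies*
$$\max_E|F|\le C\|F\|_{L^2(I)}^\kappa B^{1-\kappa}.$$

*Proof.* Rescale so that $B=1$. Cauchy's estimate bounds $F'$ on $I$, so $u=\max_I|F|$ satisfies $\|F\|_{L^2(I)}^2\ge cu^3$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|F(z)|\le u^{h(z)}$. Here $h$ is the harmonic measure of $I$ in $D\setminus I$, extended by $1$ on $I$. It is continuous and positive on $D$, so it is bounded away from zero on $E$. ∎

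### Proof of Theorem 1

**Part (a).** Shrink each $D_j$ so that it is bounded and the extensions are bounded on it. Choose compact neighborhoods $E_j\subset D_j$ of $z_j$ such that
$$|\operatorname{Re}Q_{Z,1}(u_1)-\operatorname{Re}Q_{Z,2}(u_2)|\ge c\qquad(u_1\in E_1,\ u_2\in E_2). \tag{4}$$
By the open mapping theorem, $R_1(E_1)\cap R_2(E_2)$ contains a closed disc $U$.

We have $\max_U|L|\ge c$ uniformly over the functions in (1). Otherwise (3) and Montel's theorem would give an entire limit that vanishes on $U$ but not at $0$.

Suppose $\|f_{\beta,G}-f_{\beta',G'}\|_2\le\varepsilon$, and let $L,\tilde L$ be the corresponding functions in (1). Put $\eta=\beta-\beta'$. We may assume $|\eta|\ge\varepsilon$. On $D_j$ define
$$F_j=e^{\eta Q_{Z,j}}\,L\circ R_j-\tilde L\circ R_j=(e^{\eta Q_{Z,j}}-1)\,L\circ R_j+(L-\tilde L)\circ R_j. \tag{5}$$
On $I_j$ this equals $e^{-\beta'Q_Z}(f_{\beta,G}-f_{\beta',G'})$, so $\|F_j\|_{L^2(I_j)}\le C\varepsilon$.

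We first show that $F_j$ is almost as small as $|\eta|$ throughout $D_j$. By (5), $\|(L-\tilde L)\circ R\|_{L^2(I_1)}\le C|\eta|$. Changing variables on a subinterval where $R'\ne0$ gives $\|L-\tilde L\|_{L^2(J)}\le C|\eta|$ for a fixed interval $J$. Lemma 7, (5) and the monotonicity of $\ell$ yield
$$\sup_{D_j}|F_j|\le C|\eta|e^{C\ell(\varepsilon)}.$$
Lemma 8 now gives, with a common $\kappa\in(0,1)$,
$$\max_{E_j}|F_j|\le C\varepsilon^\kappa\big(|\eta|e^{C\ell(\varepsilon)}\big)^{1-\kappa}. \tag{6}$$

Next choose $s\in U$ with $|L(s)|\ge c$, and $u_j\in E_j$ with $R_j(u_j)=s$. The term $\tilde L(s)$ cancels from the difference
$$|F_1(u_1)-F_2(u_2)|=|L(s)|\,\big|e^{\eta Q_{Z,1}(u_1)}-e^{\eta Q_{Z,2}(u_2)}\big|\ge c|\eta|.$$
The inequality follows from (4) by comparing the moduli of the two exponentials. Together with (6), it gives $|\eta|^\kappa\le C\varepsilon^\kappa e^{C\ell(\varepsilon)}$, which proves (a).

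**Part (b).** The argument follows the idea of Gonchar (1972) that very fast rational approximation constrains analytic continuation. Let $J=R([0,1])$. Suppose that $\Omega_x(\varepsilon)>\varepsilon^{1-\delta}$ for some $\delta\in(0,1)$ and all small $\varepsilon$. We show that $\psi'$ exists and extends meromorphically.

Taking $\varepsilon=e^{-k}$ gives $\eta_k,L_k,\tilde L_k$ with
$$|\eta_k|\ge e^{-(1-\delta)k},\qquad \|e^{\eta_k\psi}L_k-\tilde L_k\|_{L^2(J)}\le Ce^{-k}.$$
By (3), $L_k$ and $\tilde L_k$ have real part at least $c$ on a fixed complex neighborhood of $J$. There $g_k=\eta_k^{-1}(\log\tilde L_k-\log L_k)$ is holomorphic and bounded by $Ce^k$. Also $\|g_k-\psi\|_{L^2(J)}\le Ce^{-\delta k}$.

By (F2), a polynomial of degree $O(k)$ approximates $g_{k+1}-g_k$ within $e^{-k}$ in $C^1(J)$. Applying (F1) to it gives
$$\|g_{k+1}-g_k\|_{C^1(J)}\le Ck^3e^{-\delta k}.$$
Thus $\psi\in C^1(J)$ and $g_k'\to\psi'$ uniformly on $J$.

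Write $g_k'=N_k/H_k$, with $H_k=L_k\tilde L_k$ and $N_k=(\tilde L_k'L_k-\tilde L_kL_k')/\eta_k$. The entire function $\Phi_k=N_{k+1}H_k-N_kH_{k+1}$ is bounded by $Ce^ke^{4\beta_+|s|}$ on $\mathbb C$ and by $Ck^3e^{-\delta k}$ on $J$. Apply Lemma 7 to $e^{-k}\Phi_k$. On any fixed disc and for large $k$,
$$|\Phi_k|\le Ck^3e^{-\delta k+Ck/\log k}\le e^{-\delta k/2}.$$

Fix $\rho\ge1$ with $J\subset\{|s|<\rho\}$. By (3) and Jensen's formula, $H_k$ has at most $n_0$ zeros $\zeta_{ki}$ in $|s|<3\rho$, with $n_0$ independent of $k$. The quotient $H_k/\prod_i(s-\zeta_{ki})$ is uniformly bounded in that disc, by the maximum principle on $|s|=4\rho$. It is zero-free there and bounded away from zero at the origin. Harnack's inequality therefore gives
$$|H_k(s)|\ge c\prod_i|s-\zeta_{ki}|\qquad(|s|\le2\rho).$$

The radii within $k^{-2}$ of some $|\zeta_{ki}|$ have total length at most $2n_0k^{-2}$. By the Borel–Cantelli lemma, some $\rho'\in(\rho,2\rho)$ avoids these sets for all large $k$. On the circle $|s|=\rho'$ we then have
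$$|N_{k+1}/H_{k+1}-N_k/H_k|\le Ck^{4n_0}e^{-\delta k/2}.$$
These bounds are summable. Hence, for large $k$, the $N_k$ are uniformly bounded on the circle, and so inside it. Along a subsequence, $N_k\to N$ and $H_k\to H$ locally uniformly in $|s|<\rho'$, with $H\ge c$ on $J$. Thus $\psi'=N/H$ on $J$. Since $\rho$ is arbitrary, the identity theorem gives a meromorphic extension to $\mathbb C$.

**Identification.** Either bound forces $\Omega_x(0)=0$, so $\beta_0$ is determined. Then (1) determines $L$ on an interval. Uniqueness of Laplace transforms determines $dG_x/\Lambda_{\beta_0,w}$, and hence $G_x$. ∎

### Proof of Theorem 2

Boundedness of the curves gives
$$\sup_{x,a,w}|\hat p_{b,w}(a\mid x)-p_{b',w}(a\mid x)|\le C(r_n+|b-b'|). \tag{7}$$
The least-norm element $v$ of a closed convex set satisfies $\langle u,v\rangle\ge\|v\|_2^2$ for every $u$ in the set. Hence, for every $x$ and $G$,
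$$\int T_{b,b'}\hat f_{b,G}\,da\le0,\qquad \int T_{b,b'}\hat f_{b',G}\,da\ge\|v_{b,b'}(x,\cdot)\|_2,\qquad \|T_{b,b'}(x,\cdot)\|_2\le1+K.$$
Let $b_0$ be a grid point nearest to $\beta_0$. Taking $G=G_x$ and using (7), we obtain for all $b,b'\in\mathcal B_n$
$$\mathbb ET_{b_0,b}\le C\varepsilon_n,\qquad \mathbb ET_{b,b_0}\ge\mathbb E\|v_{b,b_0}(X,\cdot)\|_2-C\varepsilon_n,\qquad \mathbb ET_{b,b'}^2\le C.$$
These functions are measurable, because $v$ is the limit of the unique least-norm elements obtained by restricting $w$ to finer and finer finite grids.

Truncation changes each mean by at most $\mathbb ET_{b,b'}^2/\sqrt n$. Bernstein's inequality and a union bound over the $O(n^2)$ pairs show that, with probability at least $1-1/n$,
$$\max_{b,b'}|\bar T_{b,b'}-\mathbb ET_{b,b'}|\le Cn^{-1/2}\log n.$$
On this event,
$$\bar T_{\hat\beta,b_0}\le\max_{b'}\bar T_{\hat\beta,b'}\le\max_{b'}\bar T_{b_0,b'}\le C\varepsilon_n\log n.$$
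Let $\delta_x(b,b')=\min_{G,G'}\|f_{b,G}(\cdot\mid x)-f_{b',G'}(\cdot\mid x)\|_2$. By (7), it differs from $\|v_{b,b'}(x,\cdot)\|_2$ by at most $Cr_n$. Therefore
$$\int\delta_x(\hat\beta,b_0)\,dP_X(x)\le C\varepsilon_n\log n. \tag{8}$$

By Assumption 3 and countable additivity, the bound of Theorem 1(a) holds with one common constant on a set $\mathcal X_0$ of probability $\pi_0>0$. This set does not depend on $\beta_0$ or $\{G_x\}$. By (8), some $x\in\mathcal X_0$ has $\delta_x(\hat\beta,b_0)\le C\varepsilon_n(\log n)/\pi_0$. Theorem 1(a) at that $x$ gives $|\hat\beta-b_0|\le C\varepsilon_n(\log n)e^{C\ell_n}$. Constants, powers of $\log n$ and the grid error are absorbed by enlarging $C$ in the exponent. ∎

### Proof of Theorem 3

Condition on the first two parts. The ranges of $\hat R(x,\cdot)$ lie in a fixed bounded set and have length at least $c_0/2$. Thus (F1) and (F3) hold uniformly in $x$. On these ranges $|\phi_j^{(k)}(s)\phi_j(s')|\le C(j+1)^3$ for $k=0,1$, so
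$$|S_k|\le Cm^4. \tag{9}$$

Let $\Pi$ be the orthogonal projection onto the span of $\phi_0,\dots,\phi_m$, and let $g_w(s)=e^{\hat\beta ws}$. Substituting $s=\hat R(x,a)$ gives
$$\int_0^1S_k(x,a;t)\,\hat p_{\hat\beta,w}(a\mid x)\,da=\frac{e^{\hat\beta\hat Q_Z(x,t)}}{\hat\beta^k\hat\Lambda_{\hat\beta,w}(x)}\,(\Pi g_w)^{(k)}\{\hat R(x,t)\}.$$
With $g_w$ in place of $\Pi g_w$, the right side equals $w^k\hat p_{\hat\beta,w}(t\mid x)$.

If $P$ is the degree-$m$ Taylor polynomial of $g_w$, then $\Pi g_w-g_w=\Pi(g_w-P)-(g_w-P)$. By (F1) and (F3), its $C^1$ norm is at most $Cm^4(C/m)^m\le C/n$. Combining this with (7), (9) and Theorem 2 yields
$$\big|\mathbb E\{S_k(X,A;t)\mid X=x,W=w\}-w^kp_{\beta_0,w}(t\mid x)\big|\le\varepsilon_ne^{C\ell_n}, \tag{10}$$
uniformly in $x,w,t$. Integrating (9) and (10) over $t$ proves the claims about $\tilde W$.

For any regime $d$,
$$\mathbb E[WR\{X,d(X,A)\}]=\mathbb E\int_0^1R\{X,d(X,t)\}\,Wp_{\beta_0,W}(t\mid X)\,dt.$$
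So (10) and Assumption 4 bound the bias of $\hat V(d)$ by $\varepsilon_ne^{C\ell_n}$. Its summands are bounded by $Cm^4$. Hoeffding's inequality and a union bound over $\mathcal D$ finish the proof. ∎

### Proof of Theorem 4

We use Theorem 11.3 of Györfi et al. (2002) in the following form. Suppose a response is bounded by $B$ and has regression function $\mu$. Its least squares fit in a $\nu$-dimensional linear space $\mathcal H$, truncated at $\pm B$, has expected squared $L^2(P_X)$ error at most
$$CB^2\,\frac{\nu(1+\log n)}n+8\inf_{h\in\mathcal H}\mathbb E\{h(X)-\mu(X)\}^2 .$$

Condition on the first two parts and work on the event of Theorem 2. Apply this bound to $S_k(X,A;t)$ with $B=\max(K,Cm^4)$. By (10), the regression function is uniformly within $\varepsilon_ne^{C\ell_n}$ of $\mu_k(\cdot,t)$. Further truncation at $\pm K$ cannot increase the distance to $\mu_k$. Therefore
$$\sum_{k=0}^1\int_0^1\mathbb E\{\hat\mu_k(X,t)-\mu_k(X,t)\}^2dt\le C\Delta_n.$$
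Since $0\le\mu_1\le\mu_0$ and $\mu_0\ge1/K$, we have $|\hat\omega-\omega|\le K\sum_k|\hat\mu_k-\mu_k|$. The conditional density of $A$ is at most $K$, and the exceptional event contributes at most $1/n$. This proves the first bound.

Fix $(x,a)$. Let $u=Q_{\omega(x,a)}(x,\cdot)$ and $\hat u=\hat Q_{\hat\omega(x,a)}(x,\cdot)$, with maximizers $t^*$ and $\hat t$. Then
$$u(t^*)-u(\hat t)\le(u-\hat u)(t^*)-(u-\hat u)(\hat t)\le C(|\hat\omega-\omega|+r_n)\,|t^*-\hat t|. \tag{11}$$
The regret is the expectation of the left side, so the Cauchy–Schwarz inequality gives the second bound.

If $\psi''\le-c$, then $s\mapsto\omega s+\psi(s)$ is strongly concave. Hence $u(t^*)-u(\hat t)\ge c\{R(t^*)-R(\hat t)\}^2\ge c|t^*-\hat t|^2$, including when $t^*$ is an endpoint. With (11), this gives $u(t^*)-u(\hat t)\le C(|\hat\omega-\omega|+r_n)^2$ and proves the last bound. ∎

### Proof of Theorem 5

**Step 1: reduction to two distributions.** Let $J=R([0,1])$. The function $-\psi'$ is strictly increasing, with values in $(0,1)$. Fix $\beta$ in the interior of $\mathcal B$. Choose $I=[t_0-\tau,t_0+\tau]$ so that $I/\beta$ lies in the interior of $-\psi'(J)$. The same is then true of $I/(\beta+\eta)$ for small $\eta>0$.

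For $b\in\{\beta,\beta+\eta\}$ and a nonzero bounded function $h\ge0$ on $I$, set
$$u_{b,h}(s)=e^{b\psi(s)}\int_Ie^{ts}h(t)\,dt.$$
After normalization, $u_{b,h}\circ R$ equals $f_{b,G}$, where $G$ is the law of $t/b$ under the density proportional to $\Lambda_{b,t/b}\,h(t)$. By (2), its posterior mean weight is $b^{-1}u_{b,h}'/u_{b,h}-\psi'$, evaluated at $R(a)$.

Let $h_0=1$ on $I$, $L_0(s)=\int_Ie^{ts}dt$ and $u_0=u_{\beta,h_0}$. After a small shift of $t_0$ if necessary, $u_0$ is nonconstant. Steps 2 and 3 construct $\eta\to0$ with $\eta\ge n^{-1/2}$, and $h_1\ge0$, such that $u_1=u_{\beta+\eta,h_1}$ satisfies
$$\|u_1-u_0\|_{C^1(J)}=o(n^{-1/2}). \tag{12}$$

Give $(Y,Z)$ the same conditional law, depending only on $A$, in both models. The two dose densities are bounded below and differ uniformly by $o(n^{-1/2})$. Their chi-squared divergence is $o(1/n)$, so the total variation distance between the sample laws tends to zero. Le Cam's two-point argument gives the bound for $\beta_0$ with threshold $\eta/2$.

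By (12), the two posterior means satisfy, uniformly in $a$,
$$\omega_0-\omega_1=\Big(\frac1\beta-\frac1{\beta+\eta}\Big)\frac{u_0'}{u_0}\circ R+o(\eta).$$
Thus $\|\omega_0-\omega_1\|_2\ge c\eta$. Both take values in $-\psi'(J)$. The optimal contrasts $s_j=(-\psi')^{-1}\circ\omega_j$ therefore satisfy $\|s_0-s_1\|_2\ge c\eta$.

By strong concavity, the regret of any regime $d$ in model $j$ is at least $c\|R\circ d-s_j\|_2^2$. The two regrets sum to at least $c\eta^2$. Integrating against the minimum of the two sample densities gives the regret bound.

**Step 2: analytic frontier.** Let $m=\lfloor\ell_n/3\rfloor$ and $\sigma=\tau/(m+1)$. Let $\chi$ be the density of $t_0$ plus a sum of $m+1$ independent uniforms on $[-\sigma,\sigma]$. It is supported on $I$. Its weak derivatives of order at most $m$ are bounded by $(Cm)^{m+1}$. Its Laplace transform is
$$\Xi(s)=e^{t_0s}\Big\{\frac{\sinh(\sigma s)}{\sigma s}\Big\}^{m+1},$$
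which tends to $e^{t_0s}$ locally uniformly.

For large $n$, the function $g=(e^{-\eta\psi}-1)L_0/\Xi$ is therefore holomorphic and bounded by $C\eta$ on a fixed neighborhood of $J$. By (F2) and (F1), there is a real polynomial $P$ of degree at most $m$, with coefficients bounded by $C^m\eta$, such that $\|g-P\|_{C^1(J)}\le C\eta\varrho^{-m}$.

Take $\eta=n^{-1/2}\varrho^{m/2}$ and $h_1=h_0+P(-\partial_t)\chi$. Then
$$\|h_1-h_0\|_\infty\le\eta(Cm)^{m+1}\le n^{-1/6+o(1)},$$
so $h_1\ge0$ for large $n$. Integration by parts shows that $h_1$ has Laplace transform $L_0+P\,\Xi$. Hence
$$u_1-u_0=e^{(\beta+\eta)\psi}\,\Xi\,(P-g),$$
whose $C^1(J)$ norm is at most $Cn^{-1/2}\varrho^{-m/2}$. This proves (12), with $\eta/2\ge n^{-1/2}e^{c\ell_n}$.

**Step 3: polynomial frontier.** Now let $m=\lceil\log n\rceil$ and $\eta=c_1m^{-2q-2}$. Consider $\mathcal T=\exp\{-\eta\psi(\partial_t)\}$ acting on polynomials of degree at most $m$, with the supremum norm on $I$. Markov's inequality gives $\|\mathcal T-\mathrm{Id}\|\le C\eta m^{2q}$.

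With $\phi_j$ orthonormal on $I$, define $h_1=\sum_{j\le m}\big(\int_I\mathcal T\phi_j\big)\phi_j$. By (F1), $\|h_1-h_0\|_\infty\le C\eta m^{2q+2}\le1/2$ for small $c_1$. For $j\le m$,
$$\int_It^jh_1(t)\,dt=\int_I\mathcal T(t^j)\,dt=\partial_s^j\{e^{-\eta\psi(s)}L_0(s)\}\big|_{s=0}.$$
So the entire function $\int_Ie^{ts}h_1(t)\,dt-e^{-\eta\psi(s)}L_0(s)$ vanishes to order at least $m+1$ at zero.

Choose $\rho$ with $J\subset\{|s|\le\rho-1\}$. This function is bounded by $C$ on $|s|\le e\rho$. The Schwarz lemma bounds it by $Ce^{-m}\le C/n$ on $|s|\le\rho$, and Cauchy's estimate gives (12). ∎

### Proof of Proposition 6

**(a)** In a local coordinate $\zeta$ at $z_0$, we have $R=R(z_0)+\zeta^k$ with $k\ge2$, and $Q_Z=Q_Z(z_0)+\lambda\zeta+O(\zeta^2)$ with $\lambda\ne0$. The points $\zeta$ and $e^{2\pi i/k}\zeta$ have equal $R$. The difference of their $Q_Z$ values is a nonconstant holomorphic function of $\zeta$, so its real part is somewhere nonzero.

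**(b)** Suppose there is no pair. For the $j$th polynomial piece, let $\psi_j(s)$ be the average of $Q_Z$ over the complex roots of $R(z)=s$, counted with multiplicity. By the theorem on symmetric polynomials, $\psi_j$ is a real polynomial. Since $\operatorname{Re}Q_Z$ is constant on each fibre of $R$, the real polynomial $Q_Z-\psi_j\circ R$ has zero real part and so vanishes. Each piece of $R$ maps $\mathbb C$ onto $\mathbb C$. Comparing pieces gives $\operatorname{Re}\psi_i=\operatorname{Re}\psi_j$, so all the $\psi_j$ coincide. This contradicts the hypothesis.

**(c)** Suppose $R$ has two poles at which $Q_Z/R$ has different finite limits $\lambda_1,\lambda_2$. Near each pole, $R$ takes every sufficiently large value $s$, and there $Q_Z=\{\lambda_j+o(1)\}s$. Taking $(\lambda_1-\lambda_2)s$ large and real gives a pair.

For the Emax curves, the limits at $-k_1$ and $-k_2$ are $0$ and $-1$. For the logistic curves, the limit is $0$ at a pole of $Q_Y$ alone, $-1$ at a pole of $Q_Z$ alone, and $-\gamma_1/(\gamma_1+\gamma_2)$ at a common pole. The two pole sets are nonempty and distinct, so at least two of these cases occur.

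**(d)** Suppose there is no pair. Then $\operatorname{Re}Q_Y$ is constant on each fibre of $R$. Near a pole of $Q_Z$, the function $Q_Y$ is bounded and $R$ takes all sufficiently large values. Hence there is $B>0$ such that $|R(z)|>B$ implies $\operatorname{Re}Q_Y(z)\le B$.

Let $U$ be a connected component of $\{\operatorname{Re}Q_Y>B+2\}$. It exists by Liouville's theorem and is unbounded by the maximum principle. Away from poles, $|R|\le B$ on $U$, and so $|Q_Z|>2$. Therefore $|1+e^{-P}|<1/2$ throughout $U$. Every component of $\{\zeta:|1+e^{-\zeta}|<1/2\}$ is bounded, so $P(U)$ is bounded. Since $P$ is a nonconstant polynomial, $U$ is bounded, a contradiction. ∎
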